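# THE NUMBER OF MODEL SWITCHES THAT DESTABILIZE GAS AT REST IN A PIPE NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model switching system of Rüffler, Mehrmann and Hante, the time derivatives on each pipe carry a factor that switches between 1 and $\bar\varepsilon$. We study this system, with its quadratic friction, on closed horizontal networks without compressors. Let $N(\delta)$ be the least number of switches with which some perturbation of the rest state of supremum norm at most $\delta$ reaches a fixed small level, on an unrestricted time horizon. For rationally independent pipe lengths and all small $\bar\varepsilon$ outside a countable set, we determine the order of $N(\delta)$ on every network. Depending on the graph, it is $\infty$, $\Theta(\log\frac1\delta)$, $\log_2\log\frac1\delta+O(1)$, $\log^*\frac1\delta+O(1)$ or $0$. The lower bounds follow from pointwise estimates that are uniform in time. They are attained by narrow pulses that refocus between consecutive switches.

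**Keywords.** Gas Networks, Model Switching, Pointwise Stability, Nonlinear Damping, Metric Graphs

## 1. Introduction

Simulations of gas networks save effort by choosing the pipe model adaptively in space and time, see, e.g., [6]. Rüffler, Mehrmann and Hante [11] treat this choice as an optimal switching problem. They multiply the time derivatives in the semilinear gas equations by 1 on pipes with the fine model and by a small $\bar\varepsilon>0$ on pipes with the coarse model, and they penalize the number of switches. Their existence argument uses a cut-off friction law, and it is by simulation that they find the cut-off to be inactive. One would like an a priori bound instead, at least for data close to gas at rest. We determine how many switches such a bound can tolerate.

Stability under switching has been studied for linear hyperbolic systems in [1, 3, 10], and the semilinear gas model is stabilized by boundary feedback in [7]. These works concern exponential decay. At rest in a closed network, however, the linearization is conservative, and the only damping is the quadratic friction. We are not aware of earlier sharp pointwise estimates or switch counts in this situation.

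Several of our tools are borrowed. Pulses on metric graphs are counted by lattice points in [2]. We use the determinant manifold of a graph, whose normal was studied by Colin de Verdière [4]; he also computed the exceptional figure-eight graph. The competition between focusing and nonlinear damping in Euclidean space was analyzed by Joly, Métivier and Rauch [8]. Our upper estimate is a discrete form of the test function method [9]. Separating characteristics by variable speeds, which gives our logarithmic construction, is in the spirit of Coron and Nguyen [5].

Our main result is Theorem 5.1. Consider a closed horizontal network without compressors, and call the edges that remain after erasing all nodes of degree two *links*. For rationally independent lengths and small $\bar\varepsilon$ outside a countable set, the number of switches needed to amplify a perturbation from size $\delta$ to a fixed small size is as follows.

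| Network | Number of switches |
|---|---|
| path or cycle | $\infty$ |
| two loops (figure-eight) | $\Theta(\log\frac1\delta)$ |
| one loop and one dead end (lasso) | $\log_2\log\frac1\delta+O(1)$ |
| three links | $\log^*\frac1\delta+O(1)$ |
| four or more links | $0$ |

Here $\log^*x$ is the number of logarithms needed to bring $x$ down to at most 1. The lower bounds in the table hold for all lengths and all $\bar\varepsilon$. For commensurate lengths, the answer depends on the arithmetic of $\bar\varepsilon$. On a branched network with at least two dead ends, it is logarithmic for rational $\bar\varepsilon$ and doubly logarithmic for small generic $\bar\varepsilon$.

Section 2 describes the model and the problem. Section 3 proves pointwise bounds for a fixed mode, and Section 4 shows that they are sharp for independent travel times. Section 5 counts the switches. Section 6 discusses the scope of the results.

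## 2. The switched network model

2.1. **Pipes and junctions.** The network is a finite connected graph without self-loops, whose edges are pipes. We choose units in which the speed of sound and the density at rest equal 1. For $\theta>0$ and $\bar\varepsilon\in(0,1)$, system (7) of [11] on a horizontal pipe $e$ reads

$$\varepsilon_e\partial_t\varrho+\partial_xq=0,\qquad \varepsilon_e\partial_tq+\partial_x\varrho=-\theta\frac{q|q|}{\varrho}.\tag{1}$$

The pipe is *fine* if $\varepsilon_e=1$ and *coarse* if $\varepsilon_e=\bar\varepsilon$. A *mode* is a choice of all $\varepsilon_e$. A *switch* changes the mode, on any number of pipes, and keeps the state. At every node the densities agree and the incoming fluxes sum to zero.

Put $u^\pm=\varrho-1\pm q$, and let $\|u\|$ be the maximum of $|u^\pm|$ over the network. Along a characteristic, write $X$ for the transported variable, $Y$ for the other one, and $x$ for the distance travelled. In every mode,

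$$\frac{dX}{dx}=-g(X,Y),\qquad g(X,Y)=\theta\,\frac{(X-Y)|X-Y|}{4+2X+2Y}.\tag{2}$$

At a node of degree $d$, the values leaving and arriving through the pipe ends $i=1,\dots,d$ satisfy

$$X_i^{\rm out}=\frac2d\sum_{l=1}^dX_l^{\rm in}-X_i^{\rm in}.\tag{3}$$

This map is orthogonal.

Initial states are continuous on each pipe and satisfy (3). Solutions are continuous and satisfy (2) and (3). By the usual contraction argument, they exist and are unique at least until $\|u\|$ reaches $\frac12$, and we consider them only up to that time.

2.2. **Links and channels.** A *branch node* has degree at least three. Suppose that there is one. A *link* is a maximal chain of pipes whose inner nodes have degree two, and $n$ denotes the number of links. A link joins two distinct branch nodes, or is a *loop*, or is a *dead end*. The only networks with $n=2$ are the lasso and the figure-eight.

By (3), characteristics pass unchanged through nodes of degree two and turn around at nodes of degree one. A *channel* is the route of a characteristic from a branch node to the next branch node. A dead end carries one channel, of twice its length. Every other link carries two opposite channels. At each time, the vector of values starting on the channels is obtained from the vector of arriving values by a fixed orthogonal matrix $U$.

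In a given mode, channel $a$ has the travel time $\ell_a=\int_a\varepsilon\,dx$. The *rank* $r$ of the mode is the dimension of the rational span of these times. Always $r\le n$. If the pipe lengths are commensurate, then $r\le2$, and $r=1$ if in addition $\bar\varepsilon$ is rational.

2.3. **The amplification problem.** For a fixed mode, $0<\delta\le\frac12$ and $0\le T\le\infty$, let $\Omega(\delta,T)$ be the supremum of $\|u(t)\|$ over all $t\le T$ and all solutions with $\|u(0)\|\le\delta$.

For a level $\kappa\in(0,\frac12]$, let $N(\delta)$ be the least number of switches with which some solution with $\|u(0)\|\le\delta$ reaches $\|u(t)\|\ge\kappa$ at some time. We set $N(\delta)=\infty$ if this is impossible.

Unless stated otherwise, positive constants $c,C$ depend only on the network, $\theta$ and $\bar\varepsilon$.

## 3. Pointwise bounds for a fixed mode

We first show that the energy controls the coupling between opposite characteristics.

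**Lemma 3.1.** *For a solution with at most $N$ switches, every passage of a characteristic through a channel, or through part of it, satisfies*
$$\int Y^2\,dx\le C_N\|u(0)\|_{L^2}^2 .$$

*Proof.* Equation (1) gives, in the weak sense,
$$\varepsilon\,\partial_t\big((u^+)^2+(u^-)^2\big)+\partial_x\big((u^+)^2-(u^-)^2\big)=-4\theta|q|^3/\varrho\le0,$$
and the fluxes cancel at the nodes. So $E=\int\varepsilon((u^+)^2+(u^-)^2)\,dx$ does not increase between switches. At a switch it grows at most by the factor $1/\bar\varepsilon$.

Cut the characteristic into at most $C+N$ pieces, each lying in one pipe and one mode and covering at most half of that pipe. Suppose a piece starts at time $t_1$ and ends at $(t_2,x_2)$. Put $\phi(x)=\max\{t_1,t_2-\operatorname{dist}(x,x_2)\}$, with distance measured in travel time. Integration over $t_1<t<\phi(x)$ gives
$$\int\big[(\varepsilon-\phi')(u^+)^2+(\varepsilon+\phi')(u^-)^2\big](\phi(x),x)\,dx\le E(t_1).$$
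Both weights are nonnegative. The piece lies on the graph of $\phi$, and there $Y^2$ has the weight $2\varepsilon$. □

Define
$$\omega_1(\delta)=\delta,\qquad\omega_2(\delta)=\sqrt\delta,\qquad\omega_3(\delta)=\frac1{\log(1/\delta)},\qquad\omega_r(\delta)=1\quad(r\ge4).$$

**Theorem 3.2.** *If there is a branch node, every mode of rank $r$ satisfies*
$$\Omega(\delta,T)\le C\min\big\{\delta(1+T)^{(r-1)/2},\ \omega_r(\delta)\big\}.\tag{4}$$
*On the figure-eight, $\Omega(\delta,\infty)\le C\delta$ in every mode.*

*Proof. Step 1: one channel.* Distinguishing whether $|Y|\le|X|/2$, one finds
$$\operatorname{sign}(X)(X-Y)|X-Y|\ge X^2/4-10Y^2 .$$
Hence $d|X|/dx\le-cX^2+CY^2$. By Lemma 3.1, $|X|$ increases by at most $C\delta^2$ along any part of a channel. It therefore suffices to bound the values at branch nodes.

Let $p$ and $w$ be the start and end values of a passage. Since $|X|\ge|w|-C\delta^2$ throughout, integration gives
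$$|w|+cw^2\le|p|+C\delta^2.\tag{5}$$
If $cw^2\ge2C\delta^2$, we square $|w|+cw^2/2\le|p|$. Otherwise $|w|=O(\delta)$ and $w^2-p^2\le2|w|(|w|-|p|)\le O(\delta^3)$. In both cases,
$$w^2+c|w|^3\le p^2+C\delta^3.\tag{6}$$

*Step 2: summation.* Let $\Lambda$ be the set of combinations of the $\ell_a$ with nonnegative integer coefficients. Then
$$\#(\Lambda\cap[s,s+1])\le C(1+s)^{r-1}.\tag{7}$$
Indeed, in a basis of the group generated by $\Lambda$, these points have coordinates $O(1+s)$, and $r-1$ coordinates leave $O(1)$ choices for the last one.

Fix a time $t$. For $\lambda\in\Lambda\cap[0,t]$, let $W(\lambda)$ be the sum of the squares of all values arriving at branch nodes at time $t-\lambda$. It equals the corresponding sum for the starting values. Let $R\ge1$, and let $\psi$ be nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[R,\infty)$. Put $\ell=\max_a\ell_a$.

Multiply (6), for the passage through $a$ that ends at $t-\lambda$, by $\psi(\lambda)^3$, and sum over $a$ and $\lambda$. This passage starts at $t-(\lambda+\ell_a)$, and the pairs $(a,\lambda+\ell_a)$ are distinct. By (7), at most $CR^{r-1}$ passages of nonzero weight begin in the initial state, and for these we use $|w|\le C\delta$ instead. We obtain
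$$\sum_{0\le\lambda\le t}\psi(\lambda)^3\big(W(\lambda)+cW(\lambda)^{3/2}\big)\le\sum_{0<\lambda\le t}\psi(\lambda-\ell)^3W(\lambda)+C\delta^2R^{r-1}+C\delta^3R^r.$$
Write $\Delta(\lambda)=\psi(\lambda-\ell)-\psi(\lambda)$. Since $W$ is bounded, Young's inequality gives
$$\big((\psi+\Delta)^3-\psi^3\big)W\le C(\psi^2\Delta+\Delta^3)W\le c\psi^3W^{3/2}+C'\Delta^3 .$$
Therefore
$$W(0)\le C\sum_{0<\lambda\le t}\Delta(\lambda)^3+C\delta^2R^{r-1}(1+\delta R).$$

*Step 3: choice of $\psi$.* We use (7) with three choices on $[0,\infty)$.

- If $t\le1/\delta$, take $R=1+t$ and $\psi=1$ on $[0,R)$. Then $W(0)\le C\delta^2(1+t)^{r-1}$.
- If $r\le2$, take $R=1/\delta$ and $\psi=(1-\lambda/R)^+$. The sum is $O(R^{r-3})$, so $W(0)\le C\delta^{3-r}$.
- If $r=3$, take $R=\delta^{-1/2}$ and $\psi=(1-\log(1+\lambda)/\log(1+R))^+$. Then $W(0)\le C/\log^2(1/\delta)$.

For $t>1/\delta$ we have $\delta(1+t)^{(r-1)/2}\ge c\,\omega_r(\delta)$. This proves (4).

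*Step 4: the figure-eight.* Let $M$ be the maximum of $\|u\|$ up to time $t$, and put $H=M\delta+M^3$. Then $g(X,Y)=\frac\theta4X|X|+O(M|Y|+M^3)$. Let $X,X'$ be two values that start simultaneously on the two channels of a loop. We regard them as functions of distance and put $V=X\pm X'$. Since
$$\operatorname{sign}(V)(X|X|\pm X'|X'|)\ge V^2/2,$$
the proof of (5) gives $|V_{\rm end}|+cV_{\rm end}^2\le|V_{\rm start}|+CH$. Thus $|V_{\rm end}|\le\max\{|V_{\rm start}|,C\sqrt H\}$.

For $d=4$, rule (3) permutes the four quantities $V$ up to sign. Hence
$$M\le C(\delta+\sqrt H)\le C'\delta+M/4+CM^{3/2}.$$
As $M$ is continuous in $t$ and initially at most $\delta$, we get $M\le C\delta$ for small $\delta$. For the remaining $\delta$ the claim is trivial. □

## 4. Focusing of narrow pulses

Throughout this section the network has a branch node.

4.1. **The ray system.** A *site* $(a,x)$ is the position at distance $x$ from the start of channel $a$. It specifies a point of a pipe and one of the variables $u^\pm$. The *ancestors* of a site at an earlier time are found by following its characteristic backwards, branching into all arriving channels at each branch node. There are finitely many.

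The *ray system* propagates values along these characteristics by $U$ at branch nodes and by
$$\frac{dX}{dx}=-g_0(X),\qquad g_0(X)=\frac{\theta X|X|}{4+2\max\{X,-1/2\}}\tag{8}$$
in between.

**Lemma 4.1.** *Fix a switching sequence on $[0,T]$ and a site at time $T$ whose ancestors at time 0 do not lie at nodes. Suppose that values of modulus at most $\delta$ at these ancestors produce, in the ray system, a value of modulus greater than $\kappa$ at the site, where $\kappa\le\frac12$. Then some solution of (1) with smooth initial state and $\|u(0)\|\le\delta$ reaches $\|u\|\ge\kappa$ by time $T$.*

*Proof.* Place a smooth bump of width $\eta$ and of the prescribed height at each ancestor. Suppose that $\|u\|<\kappa$ on $[0,T]$ for all small $\eta$. By Lemma 3.1, $\int|Y|\,dx\to0$ as $\eta\to0$ along each of the finitely many characteristics involved. Since $|g(X,Y)-g_0(X)|\le C|Y|$, the value at the site converges to that of the ray system. This is a contradiction. □

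4.2. **Dispersive waves.** Suppose that $\ell_a=\nu_a\cdot\sigma$, where $\nu_a\in\mathbb N_0^r$ and the entries of $\sigma\in(0,\infty)^r$ are rationally independent. A *dispersive wave* is a family of real vectors $P(k)=(P_a(k))_a$, $k\in\mathbb Z^r$, with
$$P(k)=U\big(P_b(k-\nu_b)\big)_b,\qquad|P(k)|\le C(1+|k|)^{-(r-1)/2}.$$
It describes frictionless propagation, with $P_a(k)$ starting on channel $a$ at time $k\cdot\sigma$. The two conditions involve $\nu$ but not $\sigma$.

We use the following fact [12, Chapter VIII, §3]. If $\Sigma\subset\mathbb R^r$ is a smooth hypersurface with nonvanishing Gaussian curvature, then the Fourier transform of a smooth compactly supported density on $\Sigma$ is $O(|k|^{-(r-1)/2})$. Consequently, if a smooth function $f$ on $\Sigma$ satisfies
$$f(\xi)=U\big(e^{-i\nu_b\cdot\xi}f_b(\xi)\big)_b,\tag{9}$$
then $P(k)=\operatorname{Re}\int_\Sigma e^{ik\cdot\xi}f\chi\,dS$ is a dispersive wave for every smooth cut-off function $\chi\ge0$.

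**Lemma 4.2.** *(i) Let the network be different from the figure-eight, let $r=n$, and let $\nu_a$ be the unit vector of the link of $a$. There is a dispersive wave with $P_a(0)>0$ for all $a$ that agrees on the two channels of each loop.*

*(ii) Let $a$ and $b$ be the channels of two distinct dead ends. Let $r=2$, $\nu_b=(1,0)$, and $\nu_{b'}=(0,h_{b'})$ with integers $h_{b'}\ge1$ for $b'\ne b$. There is a dispersive wave with $P_a(0)>0$.*

*Proof of (i).* Write $j(a)$ for the link of $a$, $v(a)$ for its starting node, and $\bar a$ for its reverse. On a dead end, $\bar a=a$. We seek numbers $y_v>0$, $m_j>0$ and $\tau_a\ne0$ with
$$\sum_{v(a)=v}\tau_a=0,\qquad m_{j(a)}=y_{v(a)}(1+\tau_a^2),\qquad\tau_a=\tau_{\bar a}\ \text{ on loops}.\tag{10}$$
Given such numbers, put
$$f_a=\sqrt{y_{v(a)}}\,(1+i\tau_a),\qquad\xi_{j(a)}=\arctan\tau_a+\arctan\tau_{\bar a}.$$
Then $e^{-i\xi_{j(a)}}f_{\bar a}=\overline{f_a}$, and (3) gives (9). Since $\operatorname{Re}f_a>0$, it remains to show that $\xi$ sweeps out a hypersurface with nonvanishing curvature.

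Call $\beta_{j(a)}=(\tau_a+\tau_{\bar a})/m_{j(a)}$ the resistance of the link. We first construct one solution of (10) with two properties.

(α) At every branch node $v$, we have $\sum_{v(a)=v}1/\tau_a\ne0$.

(β) One link $j_0$ has negative resistance, and all others have positive resistance. If $j_0$ joins distinct branch nodes, every simple path between them that avoids $j_0$ has resistance less than $|\beta_{j_0}|$.

Suppose that there is only one branch node, of degree $d$. Let $j_0$ be a dead end if one exists, and a loop otherwise. In the latter case $d\ge6$, because the figure-eight is excluded. Take $y=1$ and $\tau_a=1$ off $j_0$. On $j_0$, take $\tau_a=-(d-1)$ for a dead end and $\tau_a=-(d-2)/2$ for a loop. Both properties hold.

If there are several branch nodes, choose a spanning tree of them and a tree link $j_0$ with ends $v_0,v_1$. The *parent link* of a node is the first link on its tree path towards $j_0$. For $v_0,v_1$ it is $j_0$. Set $m_j=1$ off the tree. For small $\eta>0$, set $y_v=1-\eta/h$ at nodes of tree distance $h\ge1$ from $\{v_0,v_1\}$.

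Now work inwards along the tree. At $v$, take $\tau_a=\sqrt{m_{j(a)}/y_v-1}$ off the parent link, and let (10) determine $\tau_a$ and $m_j$ on the parent link. The square roots are positive, since either $m_j=1>y_v$ or $m_j>y_w>y_v$ for a child $w$.

At $v_0$ and $v_1$, choose $y$ so that $m_{j_0}=\frac32$. This is the equation $y+(\sum_a\sqrt{m_{j(a)}-y})^2=\frac32$, with the sum over the starting channels off $j_0$. For $\eta=0$ it reads $y+(d-1)^2(1-y)=\frac32$. It has a simple root in $(0,1)$, which persists for small $\eta$.

At each node, the only negative $\tau_a$ is minus the sum of at least two positive ones. This gives (α). A tree link other than $j_0$ has positive resistance, because $y$ is smaller, and hence $|\tau|$ larger, at the end where $\tau>0$. As $\eta\to0$, the positive $\tau_a$ at $v_0$ and $v_1$ tend to limits $\tau^0,\tau^1>0$, all $\tau_a$ at other nodes tend to 0, and $m_j\to1$ for $j\ne j_0$. So the paths in (β) have resistance $\tau^0+\tau^1+o(1)$, whereas $|\beta_{j_0}|\ge\frac43(\tau^0+\tau^1)+o(1)$. This gives (β).

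For fixed $m$, the derivative of $\sum\tau_a$ with respect to $y_v$ is $-(2y_v)^{-1}\sum1/\tau_a$. By (α), the solution of (10) extends smoothly to all nearby $m$. For a variation of $m$, put $J_a=y_{v(a)}\,d\tau_a$. Differentiation gives
$$\sum_{v(a)=v}J_a=0,\qquad\frac{dm_{j}}{m_{j}}-\frac{dy_{v(a)}}{y_{v(a)}}=\frac{2\tau_aJ_a}{m_{j}},\qquad m_{j}\,d\xi_{j}=J_a+J_{\bar a},\tag{11}$$
where $j=j(a)$. In particular $\sum_jc_jm_j\,d\xi_j=0$, where $c_j\in\{1,2\}$ counts the channels of link $j$.

Suppose that $d\xi=0$. Then $J_{\bar a}=-J_a$, so $J$ vanishes on dead ends. By (11), $J$ is a current without sources that obeys Ohm's law for the resistances $\beta_j$ and the potential $-dy_v/(2y_v)$. Hence it also vanishes on loops.

A nonzero current through $j_0$ would have to return through the other links, whose effective resistance between the ends of $j_0$ would then equal $|\beta_{j_0}|$. This contradicts (β), since the effective resistance is at most that of any connecting path. So $J=0$ on $j_0$. The other resistances are positive, and therefore $J=0$ everywhere. By (11) and connectedness, $dm$ is a multiple of $m$.

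Thus $m\mapsto\xi$ is an immersion near our solution on the hyperplane $\sum m_j=\text{const}$. Its normal is $(c_jm_j)_j$. The Gauss map is therefore a local diffeomorphism, so the Gaussian curvature does not vanish.

*Proof of (ii).* Prescribe the arriving value 1 on $b$ and the arriving values $z^{h_{b'}}f_{b'}$ on the other channels, and require that $U$ map them to $f$. This linear system is uniquely solvable at $z=0$, so it defines a rational function $f(z)$. Orthogonality gives $|f_b(z)|=1$ for $|z|=1$, apart from finitely many exceptional points. Hence (9) holds on the curve $\xi_1=\arg f_b(e^{-i\xi_2})$.

If an arc of this curve were straight, then $zf_b'/f_b$ would be constant, and $f_b$ would be a unimodular multiple of a power of $z$. This is impossible, because $f_b(0)=2/d-1\in(-1,0)$.

The power series of $f_a$ is a sum over the routes from $b$ to $a$. The shortest routes involve no reflection, so they all have positive coefficients. Thus $f_a\not\equiv0$. Choose a point at which neither $f_a$ nor the curvature vanishes. Multiply $f$ by a constant to make $f_a$ positive there, and support $\chi$ near that point. □

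4.3. **Focusing in the presence of friction.** Put
$$S(R)=\sum_{1\le s\le R+1}s^{-(r-1)/2}.$$
For large $R$, this is of order $\sqrt R$ if $r=2$, of order $\log R$ if $r=3$, and bounded if $r\ge4$.

Let $P$ be a dispersive wave, and consider the ray system on $[-R,0]$, where $R\ge1$. For $k\in\mathbb N_0^r$ with $k\cdot\sigma<R$, the *ray* $(b,k)$ is the passage through $b$ that ends at time $-k\cdot\sigma$. It is *initial* if $(k+\nu_b)\cdot\sigma\ge R$. Distinct initial rays occupy distinct sites at time $-R$. For $A\in\mathbb R$, the *reference value* of the ray is $AP_b(-k-\nu_b)$. On initial rays it is $O(|A|R^{-(r-1)/2})$.

**Lemma 4.3.** *Give the initial rays values at time $-R$ whose squared deviations from the reference values sum to $E_0$. Then the vector $p$ of values starting at time 0 satisfies*
$$|p-AP(0)|^2\le E_0+C|A|^3S(R).$$

*Proof.* For a constant $B$, equation (8) gives
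$$\frac{d}{dx}(X-B)^2=-2g_0(X)(X-B)\le\theta|B|^3,$$
because the middle term is positive only for $X$ between 0 and $B$. Apply this on every ray, with $B$ its reference value, and sum.

Let $F(k)$ be the sum of the squared deviations at the ends of the rays $(b,k)$. By orthogonality, $F(k)$ is also the squared distance between $AP(-k)$ and the vector starting at time $-k\cdot\sigma$. The starting deviations of the noninitial rays are distinct components of these differences with $k\ne0$. Therefore
$$\sum_kF(k)\le E_0+\sum_{k\ne0}F(k)+C|A|^3\sum_{|k|\le CR}|P(k)|^3 .$$
The last sum is $O(S(R))$, and $F(0)=|p-AP(0)|^2$. □

**Theorem 4.4.** *If the network is not the figure-eight and the mode has rank $r=n$, then (4) is sharp:*
$$\Omega(\delta,T)\ge c\min\big\{\delta(1+T)^{(r-1)/2},\ \omega_r(\delta)\big\}.$$

*Proof.* Constant states give $\Omega\ge\delta$, which settles $T\le2$. Otherwise put $T'=\min\{T,1/\delta\}$, and choose $R\in(T'/2,T')$ so that no initial ray is at a node at time $-R$. Use the wave of Lemma 4.2(i), with $E_0=0$ and
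$$A=c\min\{\delta R^{(r-1)/2},\,1/S(R)\}.$$
For small $c$, the initial values are at most $\delta$ in modulus, and Lemma 4.3 gives $p_a\ge AP_a(0)/2$. Lemma 4.1, applied shortly after this value starts, gives $\Omega(\delta,T)\ge cA$. The stated orders of $S(R)$ yield the claim. □

Making all pipes coarse amounts to replacing $T$ by $T/\bar\varepsilon$ in the fine model. So on a fixed horizon, with $n\ge4$ independent link lengths, the largest $\delta$ that keeps all coarse solutions below a small level $\kappa$ has the exact order $\bar\varepsilon^{(n-1)/2}$. For $n\le3$, it is bounded below independently of $\bar\varepsilon$.

## 5. The number of switches

Call $\bar\varepsilon$ *generic* if it is transcendental over the field $\mathbb F$ generated by the pipe lengths. This excludes countably many values.

**Theorem 5.1.** *For every network there is $\varepsilon_0>0$ with the following property. Fix $\theta>0$, $\bar\varepsilon\in(0,1)$ and a sufficiently small $\kappa>0$, and let $\delta\to0$.*

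*(a) If there is no branch node, then $N(\delta)=\infty$. Otherwise $N(\delta)=O(\log\frac1\delta)$, and (b)–(e) hold.*

*(b) $N(\delta)=\Theta(\log\frac1\delta)$ on the figure-eight, and also whenever the pipe lengths are commensurate and $\bar\varepsilon$ is rational.*

*(c) If $n=2$ or the pipe lengths are commensurate, then $N(\delta)\ge\log_2\log\frac1\delta-O(1)$. For generic $\bar\varepsilon<\varepsilon_0$, equality holds up to $O(1)$ on a lasso with rationally independent link lengths, and on every network with commensurate pipe lengths and at least two dead ends.*

*(d) If $n=3$, then $N(\delta)\ge\log^*\frac1\delta-O(1)$. For generic $\bar\varepsilon<\varepsilon_0$ and rationally independent link lengths, equality holds up to $O(1)$.*

*(e) If $n\ge4$ and the link lengths are rationally independent, then $N(\delta)=0$.*

Part (e) is Theorem 4.4 for the fine mode. The other parts are proved in the next three subsections.

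5.1. **Lower bounds.** Suppose that there is no branch node. Then characteristics continue through all nodes without a change of value. By (2), the derivative of $(|X|-\delta)^+$ along them is at most $C(|Y|-\delta)^+$. Gronwall's inequality gives $\|u(t)\|\le\delta$ for every switching sequence.

In the other cases, apply Theorem 3.2 between consecutive switches. Let $\delta_k$ be the supremum of $\|u\|$ over the first $k$ intervals, and let $\delta_0=\delta$. As there are finitely many modes, $\delta_{k+1}\le C\omega_r(\delta_k)$ for some $C\ge1$, with $r=1$ in (b), $r=2$ in (c) and $r=3$ in (d). Induction gives, respectively,
$$\delta_k\le C^k\delta,\qquad\delta_k\le C^2\delta^{2^{-k}},\qquad\delta_k\le\frac{2C}{\log^{(k)}(1/\delta)}.$$
The last bound holds as long as the $k$-fold logarithm exceeds a suitable constant. Since $\delta_{N+1}\ge\kappa$, the three lower bounds follow.

5.2. **A logarithmic construction.** We build a switching sequence backwards in time, starting from one site with the prescribed value $2\kappa$. Suppose that values are prescribed at finitely many sites, none at a node. One backward step has two parts.

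First, make each pipe $e$ in turn the only coarse one for a time $s_e$, so short that no backward characteristic meets a node. Sites in $e$ move back by $\sum_{e'}s_{e'}+(\bar\varepsilon^{-1}-1)s_e$. Choose the $s_e$ so that sites in different pipes end up at different distances from the nodes behind them.

Second, make all pipes fine for a time between $L/2$ and $L$, where $L$ is the shortest pipe length. Choose this time so that no ancestor lies at a node. Each backward characteristic meets at most one node, and no two meet the same node simultaneously. Distinct sites therefore have disjoint sets of ancestors, and their values can be produced independently.

Along channels we solve (8) backwards. For small $\kappa$, this enlarges values by at most $\frac43$ per channel. At a branch node we have $\sum_b|U_{ab}|=3-4/d\ge\frac53$. So a starting value $X$ on $a$ is produced by the arriving values $X\operatorname{sign}(U_{ab})/(3-4/d)$.

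Thus each branch node, together with one channel, reduces the required modulus by a factor of at most $\frac45$. In $K$ steps every backward route passes at least $cK-1$ branch nodes. After $O(\log\frac1\delta)$ steps, each with boundedly many switches, all required values are at most $\delta$ in modulus. Lemma 4.1 completes the proof of (a) and (b).

5.3. **Repeated focusing.** Let $\bar\varepsilon$ be generic. Two cases remain.

(A) The network is not the figure-eight, $n\in\{2,3\}$, and the link lengths are rationally independent. Put $r=n$, and let links 1 and 2 be any two links.

(B) The pipe lengths are commensurate, and links 1 and 2 are dead ends. Put $r=2$.

For $j=1,2$, let $\mu_j$ be the mode in which link $j$ is fine and all other links are coarse. Its travel times have the form $\nu_a\cdot\sigma$, with $\nu$ as in Lemma 4.2(i) in case (A) and as in Lemma 4.2(ii) in case (B). Order the coordinates so that $\sigma_1$ is the channel length of link $j$. The other entries of $\sigma$ are fixed multiples of $\bar\varepsilon$, and all entries are rationally independent. The wave $P$ does not depend on $\bar\varepsilon$, and we can take $P_a(0)>0$ on link $3-j$.

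In case (A), call the sites $(a,x)$ and $(\bar a,x)$ of a loop *twins*. The ray system preserves equality of the values at twins, and $P$ has this symmetry. We use only such values and identify twins.

We will alternate between $\mu_1$ and $\mu_2$, so that each stage produces all the pulses that the next stage focuses. Pulses meant for different targets must not interfere. To achieve this, we first show that focusing needs data on the fine link only.

**Lemma 5.2.** *There is $\varepsilon_0>0$, depending only on the network, such that the following holds for generic $\bar\varepsilon<\varepsilon_0$ and all sufficiently large $R$. Consider a site on link $3-j$ at the end of an interval of length $R$ in mode $\mu_j$. Every value of modulus at most $c/S(R)$ at this site is produced by values at its ancestors that vanish off link $j$ and have modulus at most $CR^{-(r-1)/2}/S(R)$.*

*Proof.* The characteristic of the site started on its channel $a$ a bounded time earlier. Take that instant as time 0, which changes $R$ by a bounded amount. In Lemma 4.3, give the initial rays on link $j$ their reference values, and give all other initial rays the value zero. Then
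$$E_0\le CA^2\sum_{b\text{ coarse}}\ \sum_{\substack{k\in\mathbb N_0^r\\R\le k\cdot\sigma<R+\ell_b}}|k|^{-(r-1)}.$$

We estimate this sum for small $\bar\varepsilon$ and $R\ge1/\bar\varepsilon$, with constants depending only on the network. Write $k_1=\lfloor R/\sigma_1\rfloor-i$, so that $-1\le i\le CR$. Then $i\sigma_1\le\sum_{l\ge2}k_l\sigma_l\le(i+2)\sigma_1$, and hence
$$|k|\ge c\,(R+i^+/\bar\varepsilon).$$
Since $\ell_b/\sigma_r\le C$, the other coordinates leave $O(1)$ choices for $k_r$. So each $i$ contributes at most $C(R+i^+/\bar\varepsilon)^{r-2}$ terms. Therefore
$$E_0\le CA^2\sum_{-1\le i\le CR}\frac1{R+i^+/\bar\varepsilon}\le CA^2\,\bar\varepsilon\log\frac2{\bar\varepsilon}.$$

Choose $\varepsilon_0$ so that $E_0\le A^2P_a(0)^2/8$. For $|A|\le A_*=c'/S(R)$ with $c'$ small, Lemma 4.3 gives
$$|p_a-AP_a(0)|\le|A|P_a(0)/2 .$$
On the way from the node to the site, this small value keeps its sign and at least half its modulus. The value at the site is continuous in $A$. As $A$ ranges over $[-A_*,A_*]$, it therefore takes every value of modulus at most $A_*P_a(0)/4$. □

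Number the stages $i=1,\dots,K$ backwards in time. Stage $i$ has length $R_i$, with mode $\mu_1$ for odd $i$ and $\mu_2$ for even $i$. Fix a final site $z_0=(a_0,x_0)$ on link 2. We require that the $R_i$ be large enough for Lemma 5.2, and that
$$1,R_1,\dots,R_K\ \text{ be linearly independent over }\ \mathbb K=\mathbb F(\bar\varepsilon,x_0).\tag{12}$$
Since $\mathbb K$ is countable, each $R_i$ can be chosen in any prescribed interval of large numbers.

Put $Z_0=G_0=\{z_0\}$. Let $Z_i$ consist of the ancestors of $Z_{i-1}$ across stage $i$. Let $G_i$ consist of those ancestors of $G_{i-1}$ that lie on the fine link of stage $i$.

**Lemma 5.3.** *For $i\ge1$, no site of $Z_i$ lies at a node. If $z\in G_{i-1}$ and $z'\in Z_{i-1}$ have a common ancestor in $Z_i$, then $z=z'$.*

*Proof.* Consider a chain of successive ancestors $z_l=(a_l,x_l)\in Z_l$. Let $\varepsilon^l_a$ be the factor on channel $a$ in stage $l$, and put
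$$s_l=\varepsilon^l_{a_l}x_l,\qquad\gamma_l=\varepsilon^{l+1}_{a_l}/\varepsilon^l_{a_l}.$$
Comparing the times at which the characteristics start on their channels gives
$$s_1=\bar\varepsilon x_0+\lambda_1-R_1,\qquad s_l=\gamma_{l-1}s_{l-1}+\lambda_l-R_l\quad(l\ge2).\tag{13}$$
Here $\lambda_l$ is the travel time, in the mode of stage $l$, of the route from the start of $a_l$ to the start of $a_{l-1}$. By (12), $x_i\notin\mathbb K$. This proves the first assertion.

Now take two chains from $z_0$ to the common ancestor, one through $z$ with $z_l\in G_l$ for $l<i$, and one through $z'$. We mark the second by primes. The coefficient of $R_l$ in $s_i$ is $-\gamma_l\cdots\gamma_{i-1}$. Since $s_i=s_i'$, condition (12) gives $\gamma_l'=\gamma_l=\bar\varepsilon$ for $1\le l<i$. This ratio occurs only on the fine link of stage $l$. So both $z_l$ and $z_l'$ lie on that link.

Put $\Delta_0=0$ and $\Delta_l=s_l-s_l'$. Then $\Delta_i=0$, and (13) gives
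$$\Delta_l=\bar\varepsilon\,\Delta_{l-1}+k_lD_l+\bar\varepsilon\,b_l,\qquad k_l\in\mathbb Z,\quad b_l\in\mathbb F,$$
where $D_l$ is the channel length of the fine link. Suppose that $l<i$ is the first index with $\Delta_l\ne0$. Since $0<|\Delta_l|=|x_l-x_l'|<D_l$, we must have $b_l\ne0$. Then $\Delta_i$ is a polynomial in $\bar\varepsilon$ over $\mathbb F$ with leading term $b_l\bar\varepsilon^{\,i-l+1}$. It cannot vanish, because $\bar\varepsilon$ is generic. Hence $x_l=x_l'$ and $\lambda_l=\lambda_l'$ for $1\le l<i$.

In case (B), the fine link has only one channel, so $z=z'$. In case (A), we argue by induction on $l$. By rational independence, $\lambda_l=\lambda_l'$ means that the two routes use each link equally often. They end at the same node. The parities of these counts and one endpoint of a walk determine its other endpoint. So $a_l$ and $a_l'$ leave the same node along the same link, and $z_l,z_l'$ are equal or twins. □

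*Proof of the upper bounds in (c) and (d).* Prescribe the value $A_0=2\kappa$ at $z_0$. Suppose that the values prescribed on $Z_{i-1}$ vanish off $G_{i-1}$ and have modulus at most $A_{i-1}$. Subject to (12), choose $R_i$ within a factor of two of
$$c\,A_{i-1}^{-2}\quad\text{if }r=2,\qquad\exp(c/A_{i-1})\quad\text{if }r=3.$$
For small $c$ and small $A_{i-1}$, Lemma 5.2 applies to every site of $G_{i-1}$. Use it to assign values to their ancestors, and assign zero to the rest of $Z_i$.

By Lemma 5.3, these assignments do not conflict. Moreover, all ancestors of a site in $Z_{i-1}\setminus G_{i-1}$ receive zero. So the ray system produces exactly the prescribed values on $Z_{i-1}$. The new values vanish off $G_i$ and are bounded by
$$A_i=CA_{i-1}^2\quad\text{if }r=2,\qquad A_i=\exp(-c'/A_{i-1})\quad\text{if }r=3.$$
For small $\kappa$ the $A_i$ decrease, so the construction continues.

If $r=2$, then $CA_K=(CA_0)^{2^K}$, so $A_K\le\delta$ for some $K=\log_2\log\frac1\delta+O(1)$. If $r=3$, the numbers $B_i=c'/(2A_i)$ satisfy $B_i\ge\exp B_{i-1}$ for small $\kappa$, so $A_K\le\delta$ for some $K=\log^*\frac1\delta+O(1)$. The sequence has $K-1$ switches, and Lemma 4.1 completes the proof of Theorem 5.1. □

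## 6. Conclusion

Near gas at rest in a closed network, the cut-off used in [11] can be replaced by an a priori bound as long as the number of switches stays below the lower bounds of Theorem 5.1. In the cases of equality, no estimate that keeps the solution below a small fixed level can tolerate more switches. This holds up to an additive constant in the doubly logarithmic and iterated logarithmic regimes, and up to a constant factor in the logarithmic one.

These are worst-case statements. The extremal initial states are smooth and small in the supremum norm, but they have large derivatives, and the horizon grows as $\delta\to0$. We have not proved equality in (c) and (d) for large or nongeneric $\bar\varepsilon$, nor classified all partially dependent lengths. Networks with throughflow, where friction also acts linearly, and networks with compressors are not covered.
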